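\documentclass[11pt,a4paper]{article}

\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Y}{\mathcal{Y}}
\newcommand{\uJ}{\underline{J}}
\newcommand{\uV}{\underline{V}}
\newcommand{\one}{{\bf 1}}

\begin{document}

\title{Model-Free Lower Bounds for Swing Options:\\ Last Passage Percolation on the Call Surface}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{BD2} study a swing option in a given non-Markovian model for its nonnegative cashflow. We suppose instead that only the (integrable) one-dimensional marginals of the cashflow are known, and we determine the infimum of the option value over all models with these marginals. No martingale condition is imposed on the cashflow. For a constant rate limit and deterministic bounds on the accumulated volume, the infimum equals the value of a deterministic last passage problem in the maturity--strike plane. The holder can secure it along every path by a static option portfolio and an explicit exercise rule. This duality extends to rewards which are concave and nondecreasing in the exercise rate and depend on any number of factors. For $k$ rights and finitely many dates, with at most one exercise per date, we obtain a closed formula: the increments of the bound in $k$ form the Robinson--Schensted--Knuth shape of the call price curves. In continuous time, when only the total volume is constrained, we also construct a worst-case model. In that case we show that the bound is continuously differentiable in the volume, provided that the digital prices are continuous in the maturity and dominated by an integrable function of the strike.
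\\[0.2cm] \emph{Keywords:} Last passage percolation, model-free hedging, multiple stopping, Pitman transform, swing options.
\\[0.2cm] \emph{AMS classification:} 91G20; 60G40; 93E20; 05E10.
\end{abstract}

\section{Introduction}

The holder of a swing option decides at which rate she collects a nonnegative cashflow $X$, subject to limits on this rate and on the accumulated volume. Fix a maturity $T>0$ and a maximal rate $L>0$. We call $y:[0,T]\to\mathbb{R}$ a \emph{schedule} if it is nondecreasing and $L$-Lipschitz with $y(0)=0$. A contract is specified by two schedules $\alpha\leq\beta$, and $\Y$ denotes the set of schedules between them. If $X$ is progressively measurable on some filtered probability space, the value of the contract is
\begin{equation}\label{value}
J(X)=\sup_A E\left[\int_0^T X(t)\dot A(t)\,dt\right],
\end{equation}
where $A$ runs through the adapted processes with paths in $\Y$. The \emph{plain swing option} with volume $v\in(0,LT)$ is the case
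$$
\alpha(t)=(v-L(T-t))_+,\qquad \beta(t)=(Lt)\wedge v,
$$
in which the only constraint is $y(T)=v$. As $X\geq 0$, the constraint $y(T)\leq v$ gives the same value. Intermediate volume limits and storage contracts are covered as well, see Remark \ref{rem:storage}.

\citet{BD1,BD2} characterize the value of the plain swing option by a first-order backward SPDE. In the second paper, cited as [BD] below, the filtration satisfies the usual conditions, and $X$ is right-continuous and left-continuous in expectation with $E[\sup_t X(t)^p]<\infty$ for some $p>1$. We call such a model \emph{regular}. It is shown there that the value is continuously differentiable in the volume and that it is a minimum over martingales.

All of this takes the law of the process $X$ as given. Quotes of European calls for all strikes and maturities, however, determine only the marginals of $X$, while (\ref{value}) also depends on its dynamics; see \citet{HLR} for a study of model risk in gas storage. We therefore ask how much of the value is guaranteed by the quotes alone. Let $(\mu_t)_{t\in[0,T]}$ be a Borel family of probability measures on $[0,\infty)$. Our standing assumption is
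\begin{equation}\label{standing}
\int_0^T\!\!\int_0^\infty \bar F(t,x)\,dx\,dt<\infty,\qquad\mbox{where }\bar F(t,x):=\mu_t((x,\infty)).
\end{equation}
Thus $\bar F(t,x)$ is the price of a digital call. A \emph{model} is a filtered probability space with a progressively measurable process $X\geq0$ such that $X(t)$ has law $\mu_t$ for every $t$. We do not require $X$ to be a martingale, because it is not the price of a traded asset. The quantity of interest is
\begin{equation}\label{lower}
\uJ:=\inf\{J(X);\; X\mbox{ is a model}\}.
\end{equation}

The martingale dual of [BD] suggests that (\ref{lower}) is tractable. It turns the infimum of a supremum into a joint infimum over $X$ and a martingale $M$, in which only the laws of the pairs $(X(t),M(t))$ enter the objective.

To state the solution, we call $Y:[0,T]\times[0,\infty)\to\mathbb{R}$ a \emph{ladder} if $Y(\cdot,x)\in\Y$ for every $x$ and $Y(t,\cdot)$ is nondecreasing for every $t$. So a ladder assigns a deterministic schedule to every strike, and higher strikes are served earlier. By $\dot Y$ we denote a $[0,L]$-valued Borel version of its time derivative. We put
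\begin{equation}\label{Lambda}
\Lambda(Y):=\int_0^T\!\!\int_0^\infty \dot Y(t,x)\,\bar F(t,x)\,dx\,dt .
\end{equation}

\begin{thm}\label{thm:main}
Suppose (\ref{standing}). Then:\\[0.1cm]
(i) $\uJ=\max\{\Lambda(Y);\; Y\mbox{ is a ladder}\}$.\\[0.1cm]
(ii) For every ladder $Y$ there is a nonanticipative rule which assigns to each integrable Borel path $X\geq 0$ a schedule $A\in\Y$ such that
\begin{equation}\label{hedge}
\int_0^T X(t)\dot A(t)\,dt\;\geq\;\int_0^T\!\!\int_0^\infty \dot Y(t,x)\one_{\{X(t)>x\}}\,dx\,dt .
\end{equation}
For almost every $t$, the rule exercises at rate $L$ if $A(t)<Y(t,x)$ for some $x<X(t)$, and at rate $0$ if $A(t)>Y(t,X(t))$. In every model $A$ is adapted.\\[0.1cm]
(iii) Let $q(t,\cdot)$ be the quantile function of $\mu_t$. If $q(\cdot,r)$ is continuous for every $r\in(0,1)$ and $\sup_t q(t,\cdot)\in L^p(0,1)$ for some $p>1$, then the infimum in (\ref{lower}) can be restricted to regular models.
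\end{thm}

The right-hand side of (\ref{hedge}) is the payoff of a static portfolio of digital calls with price $\Lambda(Y)$. A holder who sells this portfolio for an optimal ladder receives $\uJ$ at time $0$ and covers her liability on every path. By (i), no model-free strategy can secure more. The level lines of a ladder are ordered monotone curves in the $(t,x)$-plane, which the rate limit keeps apart, and $\Lambda(Y)$ is the total weight which they collect. In this sense (i) is a last passage problem with a continuum of paths.

For finitely many exercise dates this problem can be solved in closed form. Let $\mu_1,\ldots,\mu_n$ be laws on $[0,\infty)$ with finite means and with call prices $C_i(x)=\int(z-x)_+\mu_i(dz)$, $x\in[0,\infty]$. For $1\leq k\leq n$ define
$$
\uV_k:=\inf\;\sup_{1\leq\tau_1<\cdots<\tau_k\leq n}E[X_{\tau_1}+\cdots+X_{\tau_k}],
$$
where the $\tau_j$ are stopping times and the infimum runs over all filtered spaces with an adapted sequence $X_i\sim\mu_i$. The \emph{Pitman transform} $\mathcal{P}_i$ replaces two neighboring curves $(C_i,C_{i+1})$ by
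\begin{equation}\label{pitman}
(C_i-\Delta,\;C_{i+1}+\Delta),\qquad \Delta(x)=\max_{z\in[x,\infty]}\big(C_i(z)-C_{i+1}(z)\big).
\end{equation}
It moves the running maximum of the calendar spread to the later date. Apply first $\mathcal{P}_1,\ldots,\mathcal{P}_{n-1}$, then $\mathcal{P}_1,\ldots,\mathcal{P}_{n-2}$, and so on, as in bubble sort. We denote the resulting curves by $\hat C_1,\ldots,\hat C_n$.

\begin{thm}\label{thm:rsk}
Suppose that $\mu_1,\ldots,\mu_n$ are laws on $[0,\infty)$ with finite means, and let $1\leq k\leq n$. Then:\\[0.1cm]
(i) $\uV_k=\hat C_n(0)+\hat C_{n-1}(0)+\cdots+\hat C_{n-k+1}(0)$.\\[0.1cm]
(ii) There are deterministic strikes $\xi_{i,j}\in[0,\infty]$, $0\leq i\leq n$, $1\leq j\leq k$, with the following property. For every sequence $X_1,\ldots,X_n\geq 0$, the dates $\tau_0=0$, $\tau_j=\min\{i>\tau_{j-1};\;X_i\geq\xi_{i,j}\}$ are well defined and
\begin{equation}\label{hedge_discrete}
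\sum_{j=1}^k X_{\tau_j}\;\geq\;\sum_{i=1}^n\sum_{j=1}^k\big((X_i-\xi_{i,j})_+-(X_i-\xi_{i-1,j})_+\big).
\end{equation}
The call spreads on the right-hand side have total price $\uV_k$.
\end{thm}

The vector $(\hat C_n(0),\ldots,\hat C_1(0))$ is the shape which the continuous Robinson--Schensted--Knuth (RSK) correspondence attaches to the curves $C_1,\ldots,C_n$. Hence $n(n-1)/2$ running maxima produce the sharp bound for all numbers of rights at once.

The closest earlier work known to us is \citet{MR}. They determine the minimal value of a \emph{single} stopping problem in discrete time with given marginals, i.e.\ $\uV_1$, by means of lattice properties of stochastic orders. For two dates the problem is one of weak optimal transport on the line, as studied by \citet{GRSST} and \citet{ACJ}. Lower bounds for swing options in terms of forwards and calls go back to \citet{Ke04}. In our notation, the bounds obtained from one deterministic schedule correspond to ladders which do not depend on $x$. We are not aware of a previous sharp bound for several rights or in continuous time, nor of an earlier link between such bounds and RSK.

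Pricing by pathwise inequalities follows the tradition of \citet{Ho98} and \citet{BHP}. For American options on a martingale we refer to \citet{BHZ}, \citet{CH}, and \citet{HN}. In that setting, Example 2.1 of \citet{BHZ} shows that the subhedging price can be strictly smaller than the lowest model price. By Theorem \ref{thm:rsk}, (ii), no such gap occurs here, even without randomized exercise.

We proceed as follows. Section 2 collects known results. In Section 3 we state the duality for concave rewards and prove the pathwise inequality. Section 4 shows that it is sharp and completes the proof of Theorem \ref{thm:main}. Theorem \ref{thm:rsk} is proved in Section 5. The last two sections treat the plain swing option and give model-free counterparts of the main results of [BD]: differentiability in the volume, under a continuity assumption, in Section 6, and a dual minimization problem together with a worst-case model in Section 7.

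\section{Recap of some known results}

The first result combines Theorems 4.1, 4.7, and 5.1 in [BD], after rescaling the volume and taking expectations. It guides Sections 6 and 7, but our proofs do not depend on it.

\begin{thm}\label{thm:BD}
Consider the plain swing option in a regular model.\\[0.1cm]
(i) $J(X)$ is continuously differentiable in $v\in(0,LT)$. The derivative is $E[X(\bar\sigma)]$, where $\bar\sigma$ is the first time $t$ at which an optimal $A(t)$ leaves $(v-L(T-t),v)$.\\[0.1cm]
(ii) $J(X)$ is the minimum of $E[\int_0^TL(X(t)-M(t))_+dt]+vE[M(0)]$ over all RCLL martingales $M$.
\end{thm}

The second result is due to \citet{Kel}, who formulates it for submartingales.

\begin{thm}\label{thm:kellerer}
Let $(\nu_t)_{t\in[0,T]}$ be laws on $\mathbb{R}$ with finite means such that $t\mapsto\int(x-z)_+\nu_t(dz)$ is nondecreasing for every $x$. Then there is a supermartingale with marginals $\nu_t$.
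\end{thm}

For the third one, let $\Xi_k$ be the set of arrays $(\xi_{i,j})_{0\leq i\leq n,\,1\leq j\leq k}$ in $[0,\infty]$ such that, whenever the indices are in range,
\begin{equation}\label{interlace}
\xi_{0,j}=\infty,\qquad \xi_{n,j}=0,\qquad \xi_{i,j}\leq\xi_{i-1,j},\qquad \xi_{i-1,j}\leq\xi_{i,j+1}.
\end{equation}
Such an array encodes $k$ nonoverlapping paths from strike $\infty$ to strike $0$. The $j$th path covers $[\xi_{i,j},\xi_{i-1,j}]$ at date $i$.

\begin{thm}\label{thm:greene}
Let $C_1,\ldots,C_n:[0,\infty]\to\mathbb{R}$ be continuous with $C_i(\infty)=0$, and define $\hat C_i$ by the transforms (\ref{pitman}) as above. Then, for $1\leq k\leq n$,
\begin{equation}\label{greene}
\max_{\xi\in\Xi_k}\sum_{i=1}^n\sum_{j=1}^k\big(C_i(\xi_{i,j})-C_i(\xi_{i-1,j})\big)=\sum_{i=n-k+1}^n\hat C_i(0).
\end{equation}
\end{thm}

This is Proposition 3.12, (iv), together with Lemma 2.1 in \citet{DNV}, applied to $f_{n+1-i}(s)=C_i(1/s-1)$, $s\in[0,1]$. It is the path version of the theorem of \citet{Gr}, and it builds on \citet{Pi}, \citet{OY}, and \citet{BBO}.

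\section{A pathwise subhedge}

The proof of Theorem \ref{thm:main} does not need the reward to be linear, nor the randomness to be one-dimensional. In this section and the next we therefore work in the following setting.

Let $\mathcal{C}$ be the set of continuous, concave, nondecreasing functions $c:[0,L]\to\mathbb{R}$ with $c(0)=0$. It is a closed convex subset of $C[0,L]$ with the supremum norm $\|\cdot\|$. For $c\in\mathcal{C}$ and $x\geq0$ let $N_c(x)$ be the Lebesgue measure of $\{u\in[0,L];\;c'(u)>x\}$. Then $N_c$ is nonincreasing and right-continuous, and for $u\in[0,L]$, $p\geq 0$,
\begin{equation}\label{layer}
c(u)=\int_0^\infty (N_c(x)\wedge u)\,dx,\qquad c^*(p):=\max_{u\in[0,L]}(c(u)-pu)=\int_p^\infty N_c(x)\,dx .
\end{equation}
Let $(\mu_t)$ be a Borel family of laws on a Polish space $\mathcal{X}$, and let $(t,z)\mapsto c_{t,z}\in\mathcal{C}$ be a Borel map with
\begin{equation}\label{standing2}
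\int_0^T\!\!\int_{\mathcal{X}} c_{t,z}(L)\,\mu_t(dz)\,dt<\infty .
\end{equation}
A model now carries a progressively measurable $\mathcal{X}$-valued process $X$ with marginals $\mu_t$. We set $J(X)=\sup_AE[\int_0^Tc_{t,X(t)}(\dot A(t))dt]$ and define $\uJ$ by (\ref{lower}). With a ladder $Y$ we associate the European payoffs and their price
\begin{equation}\label{phi}
\varphi^Y(t,z)=\inf_{p\geq0}\left(\int_0^p\dot Y(t,x)\,dx+c^*_{t,z}(p)\right),\quad \Lambda(Y)=\int_0^T\!\!\int_{\mathcal{X}}\varphi^Y(t,z)\,\mu_t(dz)\,dt .
\end{equation}
Note that $0\leq\varphi^Y(t,z)\leq c_{t,z}(L)$.

The setting of the introduction is the \emph{linear case} $\mathcal{X}=[0,\infty)$, $c_{t,z}(u)=zu$. Here $N_{c_{t,z}}=L\one_{[0,z)}$ and $c_{t,z}^*(p)=L(z-p)_+$. As $0\leq\dot Y\leq L$, the infimum in (\ref{phi}) is attained at $p=z$. So (\ref{phi}) agrees with (\ref{Lambda}).

\begin{thm}\label{thm:general}
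Suppose (\ref{standing2}). Then $\uJ=\max\{\Lambda(Y);\;Y\mbox{ is a ladder}\}$.
\end{thm}

\begin{rem}\label{rem:storage}
(i) Pointwise infima and suprema of schedules are schedules. Hence every nonempty set of schedules which is defined by deterministic upper and lower bounds on $y(t)$, $t\in[0,T]$, is of the form $\Y$.\\[0.1cm]
(ii) Consider a storage with deterministic inventory bounds, net withdrawal rate $w\in[-L_-,L_+]$, efficiency $\eta\in(0,1]$, and reward $z(w_+-w_-/\eta)$ at the price $z\geq0$. It fits into our setting with $u=w+L_-$ and $L=L_-+L_+$. One only has to subtract the reward at $u=0$, whose expectation is the same in all models.
\end{rem}

In this section we prove the inequality $\uJ\geq\Lambda(Y)$. We fix a ladder $Y$ and a Borel path $X:[0,T]\to\mathcal{X}$, and abbreviate $c_t=c_{t,X(t)}$ and $N_t=N_{c_t}$. The exercise rule solves a differential inclusion. We obtain it by monotone approximation, a device which is also used in Lemma 3.3 of [BD].

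\begin{lem}\label{lem:rule}
There is $A\in\Y$ such that, for almost every $t$ and all $x\geq0$,
\begin{equation}\label{rule}
A(t)<Y(t,x)\;\Rightarrow\;\dot A(t)\geq N_t(x),\qquad A(t)>Y(t,x)\;\Rightarrow\;\dot A(t)\leq N_t(x).
\end{equation}
The value $A(t)$ depends only on the path $X$ up to time $t$, and $A$ is adapted in every model.
\end{lem}

\begin{proof}
Put $b(t,a)=L$ for $a<\alpha(t)$, and
$$
b(t,a)=\sup\{N_t(x);\;x\geq0,\;Y(t,x)>a\}\quad\mbox{for }a\geq\alpha(t),
$$
with $\sup\emptyset=0$. As $N_t$ is right-continuous and $Y(t,\cdot)$ is nondecreasing, the supremum can be restricted to rational $x$. Thus $b$ is jointly measurable, and in a model $b(\cdot,a)$ is progressively measurable. Moreover, $b$ is nonincreasing in $a$.

The functions $b_l(t,a)=l\int_a^{a+1/l}b(t,a')da'$ are $[0,L]$-valued, $lL$-Lipschitz and nonincreasing in $a$, and nondecreasing in $l$. Picard iteration yields nonanticipative, adapted solutions of
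$$
A_l(t)=\int_0^tb_l(s,A_l(s))\,ds .
$$
On $\{A_l>A_{l+1}\}$ we have $\dot A_l\leq\dot A_{l+1}$ almost everywhere, and so $A_l\leq A_{l+1}$. Hence the $A_l$ converge to a schedule $A$, which is again nonanticipative and adapted. From
$$
b(t,A_l(t)+1/l)\leq\dot A_l(t)\leq b(t,A_l(t))
$$
and Fatou's lemma on each time interval, we get
\begin{equation}\label{inclusion}
b(t,A(t)+)\leq\dot A(t)\leq b(t,A(t)-)\quad\mbox{for almost every }t.
\end{equation}

For $a<Y(t,x)$ we have $b(t,a)\geq N_t(x)$. For $a>Y(t,x)$, every $x'$ with $Y(t,x')>a$ exceeds $x$, so that $b(t,a)\leq N_t(x)$. Therefore (\ref{inclusion}) implies (\ref{rule}). It also gives $\dot A=L$ on $\{A<\alpha\}$ and $\dot A=0$ on $\{A>\beta\}$. So $(\alpha-A)_+$ and $(A-\beta)_+$ are nonincreasing, and $A\in\Y$.
\end{proof}

\begin{prop}\label{prop:hedge}
If $\int_0^Tc_t(L)dt<\infty$, then the schedule of Lemma \ref{lem:rule} satisfies
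$$
\int_0^Tc_t(\dot A(t))\,dt\geq\int_0^T\varphi^Y(t,X(t))\,dt .
$$
In particular, $\uJ\geq\Lambda(Y)$ under (\ref{standing2}).
\end{prop}

\begin{proof}
Let $D(t,x)=A(t)-Y(t,x)$. For each $x$ this is a Lipschitz function of $t$ with $D(0,x)=0$. Its derivative vanishes almost everywhere on its zero set, and
\begin{equation}\label{level}
\int_0^T\one_{\{D(t,x)>0\}}\big(\dot A(t)-\dot Y(t,x)\big)\,dt=D(T,x)_+\geq0 .
\end{equation}
By Fubini's theorem, almost every $t$ has the property that $\dot Y(t,x)=\dot A(t)$ for almost every $x$ with $D(t,x)=0$. Fix such a $t$ for which (\ref{rule}) holds, and let
$$
p=\sup\{x\geq0;\;D(t,x)>0\mbox{ or }N_t(x)>\dot A(t)\}\in[0,\infty],
$$
with $\sup\emptyset=0$. For $x>p$ we have $D(t,x)\leq0$ and $N_t(x)\leq\dot A(t)$. Both $D(t,\cdot)$ and $N_t$ are nonincreasing. So for $x<p$ one of the two strict inequalities holds, and then (\ref{rule}) yields both $D(t,x)\geq0$ and $N_t(x)\geq\dot A(t)$. By (\ref{layer}) and (\ref{phi}),
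\begin{align*}
c_t(\dot A(t))&=\int_0^p\dot A(t)\,dx+\int_p^\infty N_t(x)\,dx,\\
\varphi^Y(t,X(t))&\leq\int_0^p\dot Y(t,x)\,dx+\int_p^\infty N_t(x)\,dx ,
\end{align*}
where for $p=\infty$ the inequality follows by passing to the limit. The set $\{D(t,\cdot)>0\}$ is contained in $[0,p]$, and on the rest of $[0,p)$ we have $\dot Y(t,\cdot)=\dot A(t)$ almost everywhere. Consequently,
$$
\varphi^Y(t,X(t))+\int_0^\infty\one_{\{D>0\}}\dot A(t)\,dx\;\leq\;c_t(\dot A(t))+\int_0^\infty\one_{\{D>0\}}\dot Y(t,x)\,dx .
$$
We integrate over $t$. By (\ref{level}) and (\ref{rule}),
$$
\iint\one_{\{D>0\}}\dot Y\,dx\,dt\leq\iint\one_{\{D>0\}}\dot A\,dx\,dt\leq\iint N_t(x)\,dx\,dt=\int_0^Tc_t(L)\,dt<\infty .
$$
This gives the pathwise inequality. In a model, $\int_0^Tc_t(L)dt$ is almost surely finite by (\ref{standing2}), and taking expectations yields $J(X)\geq\Lambda(Y)$.
\end{proof}

\section{Sharpness of the lower bound}

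We now construct models whose value is almost as small as the price of a ladder. The main step concerns a finite game. Standard duality provides an optimal static portfolio for this game, but says nothing about its form. We show that it can be replaced by the portfolio of a ladder.

Fix $n,m\in\mathbb{N}$ and functions $c_{i,j}\in\mathcal{C}$, $1\leq i\leq n$, $1\leq j\leq m$. Put $h=T/n$, $\alpha_i=\alpha(ih)$, and $\beta_i=\beta(ih)$. Let $\Pi$ be the set of laws on $\{1,\ldots,m\}^n$ under which each coordinate $S_i$ is uniformly distributed. A \emph{strategy} $a$ consists of functions $a_i=a_i(s_1,\ldots,s_i)\in[\alpha_i,\beta_i]$, $0\leq i\leq n$, with $0\leq a_i-a_{i-1}\leq Lh$. Its reward is
$$
\Gamma(a,s)=\sum_{i=1}^nh\,c_{i,s_i}\Big(\frac{a_i-a_{i-1}}{h}\Big).
$$
For $y\in[\alpha_{i-1},\beta_{i-1}]$, the set $U_i(y)=\{u\in[0,L];\;y+hu\in[\alpha_i,\beta_i]\}$ of feasible rates is a nonempty interval, because $\alpha$ and $\beta$ are schedules. In particular, a strategy which is defined on the histories of positive probability extends to all histories.

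\begin{lem}\label{lem:game}
There are $Q\in\Pi$ and nondecreasing functions $Y_i:[0,\infty)\to[\alpha_i,\beta_i]$, $0\leq i\leq n$, with $0\leq Y_i-Y_{i-1}\leq Lh$, such that $V:=\max_aE_Q[\Gamma(a,S)]$ satisfies
\begin{equation}\label{game}
V\leq\frac1m\sum_{i=1}^n\sum_{j=1}^m\inf_{p\geq0}\left(\int_0^p(Y_i-Y_{i-1})(x)\,dx+h\,c_{i,j}^*(p)\right).
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1: A static portfolio.} The strategies and $\Pi$ are compact convex sets. The function $E_Q[\Gamma(a,S)]$ is continuous, concave in $a$, and linear in $Q$. By the minimax theorem there is a saddle point $(a^*,Q)$, with value $V$. Thus $V=\min_{Q'\in\Pi}E_{Q'}[\Gamma(a^*,S)]$. Duality for this linear program gives numbers $f_{i,j}$ with
\begin{equation}\label{static}
\frac1m\sum_{i,j}f_{i,j}=V,\qquad\sum_{i=1}^nf_{i,s_i}\leq\Gamma(a^*,s)\quad\mbox{for every }s\in\{1,\ldots,m\}^n .
\end{equation}

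\emph{Step 2: The guaranteed surplus.} Define $W_i:[\alpha_i,\beta_i]\to\mathbb{R}$ backwards by $W_n=0$ and
$$
W_{i-1}(y)=\min_{1\leq j\leq m}\;\max_{u\in U_i(y)}\big(h\,c_{i,j}(u)-f_{i,j}+W_i(y+hu)\big).
$$
By induction these functions are continuous and concave. Choose $s_1,s_2,\ldots$ successively such that $s_i$ attains the minimum at $y=a^*_{i-1}(s_1,\ldots,s_{i-1})$. Along this sequence,
$$
W_{i-1}(a^*_{i-1})\geq h\,c_{i,s_i}\Big(\frac{a^*_i-a^*_{i-1}}{h}\Big)-f_{i,s_i}+W_i(a^*_i).
$$
Summing over $i$ and using (\ref{static}), we find $W_0(0)\geq0$.

\emph{Step 3: The ladder.} For $p\geq0$ let $g_i^p(y)=W_i(y)+py$ and $G_i(p)=\max_yg_i^p(y)$, and let $Y_i(p)$ be the largest maximizer. Then $G_i$ is convex with right derivative $Y_i$. So $Y_i$ is nondecreasing, and $G_i(p)=G_i(0)+\int_0^pY_i(x)dx$. The recursion can be rewritten as
\begin{equation}\label{recursion}
g^p_{i-1}(y)=\min_{j}\;\max_{u\in U_i(y)}\big(h(c_{i,j}(u)-pu)-f_{i,j}+g^p_i(y+hu)\big).
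\end{equation}
Hence $G_{i-1}(p)\leq hc^*_{i,j}(p)-f_{i,j}+G_i(p)$ for all $j$ and $p$. Equivalently,
$$
f_{i,j}\leq G_i(0)-G_{i-1}(0)+\inf_{p\geq0}\left(\int_0^p(Y_i-Y_{i-1})(x)\,dx+h\,c^*_{i,j}(p)\right).
$$
We average over $j$ and sum over $i$. As $G_n(0)=0$ and $G_0(0)=W_0(0)\geq0$, this proves (\ref{game}).

\emph{Step 4: The rate constraint.} Fix $p$ and write $y=Y_{i-1}(p)$, $z=Y_i(p)$. By concavity, $g_i^p$ is nondecreasing on $[\alpha_i,z]$ and strictly decreasing on $[z,\beta_i]$.

Suppose that $y>z$. Then $\alpha_{i-1}\leq\alpha_i\leq z<y\leq\beta_{i-1}$. Every $u\in U_i(y)$ satisfies $z\leq z+hu<y+hu\leq\beta_i$. So $u\in U_i(z)$ and $g_i^p(z+hu)>g_i^p(y+hu)$. Now (\ref{recursion}) gives $g^p_{i-1}(z)>g^p_{i-1}(y)$, although $y$ is a maximizer.

Suppose that $y<y':=z-Lh$. Then $y'\leq\beta_i-Lh\leq\beta_{i-1}$. Every $u\in U_i(y)$ satisfies $\alpha_i\leq y+hu<y'+hu\leq z$. So $u\in U_i(y')$ and $g_i^p(y'+hu)\geq g_i^p(y+hu)$. Now (\ref{recursion}) gives $g^p_{i-1}(y')\geq g^p_{i-1}(y)$, although $y$ is the largest maximizer.

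We conclude that $0\leq z-y\leq Lh$.
\end{proof}

Next we turn $Q$ into a model with the exact marginals. By Lemma 3.22 in \citet{Kal} there is a Borel map $q:[0,T]\times(0,1)\to\mathcal{X}$ such that $q(t,\cdot)$ transports the uniform law to $\mu_t$. In the linear case we take the quantile function. By (\ref{standing2}), the map $\gamma(t,r)=c_{t,q(t,r)}$ is Bochner integrable in $C[0,L]$. Let $c_{i,j}\in\mathcal{C}$ be its average over the cell $B_{i,j}=[(i-1)h,ih)\times(\frac{j-1}{m},\frac jm)$. Then
$$
\epsilon_{n,m}:=\sum_{i,j}\int_{B_{i,j}}\|\gamma(t,r)-c_{i,j}\|\,dt\,dr
$$
tends to zero as $n,m\to\infty$.

Apply Lemma \ref{lem:game} to these $c_{i,j}$ and call the value $V_{n,m}$. Let $Y^{n,m}$ be the linear interpolation in time of $Y^{n,m}(ih,\cdot)=Y_i$. It is a ladder for the piecewise linear interpolations of $\alpha$ and $\beta$, which differ from $\alpha$ and $\beta$ by at most $Lh$. Take $S$ with law $Q$ and an independent uniform variable $U$ on $(0,1)$. Then each $R_i=(S_i-U)/m$ is uniform on $(0,1)$. Hence
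\begin{equation}\label{model}
X^{n,m}(t)=q(t,R_i),\qquad\mathcal{F}_t=\sigma(U,S_1,\ldots,S_i),\qquad t\in[(i-1)h,ih),
\end{equation}
with $i=n$ at $t=T$, defines a model.

\begin{lem}\label{lem:model}
We have $J(X^{n,m})\leq V_{n,m}+\epsilon_{n,m}$ and $V_{n,m}\leq\Lambda(Y^{n,m})+\epsilon_{n,m}$. The first bound remains true if independent random variables and null sets are added to $\mathcal{F}_0$.
\end{lem}

\begin{proof}
Let $A$ be adapted with paths in $\Y$. By continuity, $a_i=A(ih)$ is measurable with respect to $\mathcal{F}_{(i-1)h}$. So, conditionally on $U$ and on any further independent variables, $a$ is a strategy in the finite game. We replace $\gamma(t,R_i)$ by $c_{i,S_i}$ and apply Jensen's inequality on each time interval. This yields
$$
E\left[\int_0^Tc_{t,X^{n,m}(t)}(\dot A(t))\,dt\right]\leq E[\Gamma(a,S)]+\epsilon_{n,m}\leq V_{n,m}+\epsilon_{n,m}.
$$
For the second bound, note that $\dot Y^{n,m}=(Y_i-Y_{i-1})/h$ on the $i$th time interval. Thus the right-hand side of (\ref{game}) equals
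$$
\sum_{i,j}\int_{B_{i,j}}\inf_{p\geq0}\left(\int_0^p\dot Y^{n,m}(t,x)\,dx+c^*_{i,j}(p)\right)dt\,dr .
$$
With $\gamma(t,r)$ in place of $c_{i,j}$ this expression is $\Lambda(Y^{n,m})$. The claim follows because $|c^*(p)-\tilde c^*(p)|\leq\|c-\tilde c\|$.
\end{proof}

\begin{lem}\label{lem:compact}
Let $Y^l$ be ladders for bounds $\alpha^l\leq\beta^l$ which converge uniformly to $\alpha$ and $\beta$. Then there is a ladder $Y$ for $\alpha,\beta$ with $\Lambda(Y)\geq\limsup_l\Lambda(Y^l)$.
\end{lem}

\begin{proof}
We pass to a subsequence along which $\Lambda(Y^l)$ tends to its upper limit. Helly's theorem, applied for every rational $t$, and the Lipschitz bound in $t$ give a further subsequence which converges pointwise. Its limit $Y$ is a ladder for $\alpha,\beta$. For every $x$, the derivatives $\dot Y^l(\cdot,x)$ converge to $\dot Y(\cdot,x)$ weakly$^*$ in $L^\infty(0,T)$.

Let $\epsilon>0$. The infimum in (\ref{phi}) is the decreasing limit of minima over finite sets of rationals which contain $0$. By dominated convergence there is a bounded Borel function $p(t,z)$ such that
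$$
\iint g\,\dot Y\,dx\,dt+\kappa\leq\Lambda(Y)+\epsilon,
$$
where $g(t,x)=\mu_t(\{z;\;p(t,z)>x\})$ and $\kappa=\iint c^*_{t,z}(p(t,z))\mu_t(dz)dt$. The same choice of $p$ shows that $\Lambda(Y^l)\leq\iint g\,\dot Y^ldx\,dt+\kappa$. As $g$ is bounded with bounded support, $\iint g\,\dot Y^l\to\iint g\,\dot Y$. Hence $\lim_l\Lambda(Y^l)\leq\Lambda(Y)+\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Apply Lemma \ref{lem:compact} to the ladders $Y^{n,n}$. Together with Lemma \ref{lem:model} and Proposition \ref{prop:hedge} we obtain
\begin{equation}\label{chain}
\uJ\leq\limsup_{n\to\infty}V_{n,n}\leq\limsup_{n\to\infty}\Lambda(Y^{n,n})\leq\Lambda(Y)\leq\uJ .
\end{equation}
So $\Lambda(Y)=\uJ$, and by Proposition \ref{prop:hedge} no ladder has a larger price.
\end{proof}

From now on we consider the linear case only.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Parts (i) and (ii) are the linear cases of Theorem \ref{thm:general}, Lemma \ref{lem:rule}, and Proposition \ref{prop:hedge}.

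For (iii) we randomize the jump times in (\ref{model}). Let $\bar q=\sup_tq(t,\cdot)$ and $0<\delta<h$. For $2\leq i\leq n$ let $\theta_i$ be uniform on $((i-1)h,(i-1)h+\delta)$, independent of each other and of $(U,S)$. Put $\theta_1=0$, $\theta_{n+1}=\infty$, and
$$
\tilde X(t)=q(t,R_i),\qquad t\in[\theta_i,\theta_{i+1})\cap[0,T].
$$
We equip $\tilde X$ with the usual augmentation of its natural filtration. The process has marginals $\mu_t$ and RCLL paths, and it is bounded by $\max_i\bar q(R_i)\in L^p$.

Jumps can occur only at the times $\theta_i$. These times are independent with continuous laws. So they are totally inaccessible in the larger augmented filtration which contains $(U,S)$ at time $0$ and observes the processes $\one_{\{\theta_i\leq t\}}$. Hence $\tilde X(\sigma_l)\to\tilde X(\sigma)$ almost surely and in $L^1$ whenever stopping times $\sigma_l$ increase to $\sigma$. Thus $\tilde X$ is a regular model.

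Its filtration is contained in the completion of $\mathcal{F}_t\vee\sigma(\theta_2,\ldots,\theta_n)$, and $\tilde X=X^{n,m}$ outside the intervals $[(i-1)h,\theta_i)$. Lemma \ref{lem:model} therefore gives
$$
J(\tilde X)\leq V_{n,m}+\epsilon_{n,m}+Ln\delta\int_0^1\bar q(r)\,dr .
$$
Let $\delta\to0$ and then $n=m\to\infty$. The assertion follows from (\ref{chain}).
\end{proof}

\begin{rem}
Suppose that the cashflow is capped at $K_d$ and that calls are quoted only for the strikes $0=K_0<\cdots<K_d$. Let $\mu_t$ be the law on these strikes whose call prices interpolate the quotes linearly. Then $\bar F(t,\cdot)$ is constant on each $[K_{l-1},K_l)$. Averaging an optimal ladder over these intervals gives an optimal ladder whose portfolio consists of quoted call spreads. So the value $\uJ$ for this family $(\mu_t)$ is the sharp lower bound over all capped models which match the quotes.
\end{rem}

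\begin{exmp}
Consider the plain swing option with $\mu_t=(1-s(t))\nu_0+s(t)\nu_1$, where $s:[0,T]\to[0,1]$ is continuous. We think of $\nu_0$ as a calm regime and of $\nu_1$ as a volatile one. Assume that both have mean $f$, and that $g(x)=\nu_1((x,\infty))-\nu_0((x,\infty))$ is nonpositive below some strike $x_0$ and nonnegative above it. Assume also that $\rho:=\int g_+=\int g_->0$. With $\psi(x)=\int_0^Ts(t)\dot Y(t,x)dt$ we have
$$
\Lambda(Y)=vf+\frac1\rho\iint g_+(x')g_-(x)\big(\psi(x')-\psi(x)\big)\,dx\,dx' .
$$
Only pairs $x\leq x_0\leq x'$ contribute. It is therefore optimal to use one schedule below $x_0$ and one above, and
$$
\uJ=vf+\rho\max_{y^-,y^+\in\Y,\;y^-\leq y^+}\int_0^Ts(t)\big(\dot y^+(t)-\dot y^-(t)\big)\,dt .
$$
Every deterministic schedule earns $vf$. If $s$ is nondecreasing, integration by parts shows that $\uJ=vf$. Otherwise $s(t_1)>s(t_2)$ for some $t_1<t_2$. Take $y^-(t)=vt/T$ and obtain $y^+$ by moving a small volume from near $t_2$ to near $t_1$. This shows that $\uJ>vf$.
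\end{exmp}

\section{Multiple stopping and the Pitman transform}

\begin{proof}[Proof of Theorem \ref{thm:rsk}]
Denote the left-hand side of (\ref{greene}) by $\Lambda_k$. We prove (\ref{hedge_discrete}) for every $\xi\in\Xi_k$, which implies $\uV_k\geq\Lambda_k$. Then we prove $\uV_k\leq\Lambda_k$. Both assertions follow from these two facts and Theorem \ref{thm:greene}, with a maximizing array in (ii).

\emph{Step 1: The pathwise inequality.} Let $\xi\in\Xi_k$ and $Y_i(x)=\#\{j;\;\xi_{i,j}\leq x\}$ for $x\in[0,\infty)$. By (\ref{interlace}) we have $Y_0=0$, $Y_n=k$, and
\begin{equation}\label{increments}
Y_i(x)-Y_{i-1}(x)=\sum_{j=1}^k\one_{\{\xi_{i,j}\leq x<\xi_{i-1,j}\}}\in\{0,1\}.
\end{equation}
Let $a_i$ be the number of rights used up to date $i$. As $\xi_{i,j}$ is nondecreasing in $j$, the rule exercises at date $i$ if and only if $a_{i-1}<Y_i(X_i)$. By induction $Y_i(0)\leq a_i\leq k$, so that $a_n=k$.

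Fix $x\geq0$ and put $D_i=a_i-Y_i(x)$. We claim that
\begin{equation}\label{level_discrete}
\one_{\{X_i>x\}}(D_i-D_{i-1})\geq(D_i)_+-(D_{i-1})_+ .
\end{equation}
If $X_i>x$, the claim reads $(D_i)_-\leq(D_{i-1})_-$. It holds because exercise gives $D_i\geq D_{i-1}$, while without exercise $a_i\geq Y_i(X_i)\geq Y_i(x)$. If $X_i\leq x$, the claim reads $(D_i)_+\leq(D_{i-1})_+$. It holds because exercise gives $a_i\leq Y_i(X_i)\leq Y_i(x)$, while without exercise $D_i\leq D_{i-1}$.

Summing (\ref{level_discrete}) over $i$ and integrating over $x$ yields
$$
\sum_{i=1}^nX_i(a_i-a_{i-1})\geq\sum_{i=1}^n\int_0^{X_i}(Y_i-Y_{i-1})(x)\,dx .
$$
In view of (\ref{increments}), this is (\ref{hedge_discrete}).

\emph{Step 2: Sharpness.} Consider the plain swing option with $T=n$, $L=1$, $v=k$ (allowing $k=n$), and with the marginal $\mu_i$ on $[i-1,i)$. We run the construction of Section 4 with $h=1$. As $q$ is constant in time on each interval, $\epsilon_{n,m}\to0$ as $m\to\infty$. Moreover, (\ref{model}) is a model in discrete time, with $X_i=X^{n,m}(i-1)$. Every $k$-tuple of stopping times defines an adapted schedule, which exercises at rate one on the intervals $[\tau_j-1,\tau_j)$. By Lemma \ref{lem:model},
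$$
\uV_k\leq J(X^{n,m})\leq\sum_{i=1}^n\int_0^\infty(Y_i-Y_{i-1})(x)\,\mu_i((x,\infty))\,dx+2\epsilon_{n,m},
$$
where the $Y_i$ now come from Lemma \ref{lem:game}. They are nondecreasing, with $Y_0=0$, $Y_n=k$, and $0\leq Y_i-Y_{i-1}\leq1$.

For $\vartheta\in[0,1)$ the functions $\lfloor Y_i+\vartheta\rfloor$ have the same properties, and their average over $\vartheta$ is $Y_i$. This is the analogue for ladders of the bang-bang property in \citet{BBP}. As the sum is linear in $(Y_i)$, we may assume that the $Y_i$ are integer-valued. Then $\xi_{i,j}=\inf\{x;\;Y_i(x)\geq j\}$ defines an element of $\Xi_k$, and (\ref{increments}) holds for all but finitely many $x$. So the sum equals
$$
\sum_{i,j}\big(C_i(\xi_{i,j})-C_i(\xi_{i-1,j})\big)\leq\Lambda_k .
$$
Letting $m\to\infty$ finishes the proof.
\end{proof}

\begin{exmp}
Let $n=3$ and let the cashflow take values in $\{0,1,2,3\}$. Suppose that the probabilities of $\{X_i\geq1\}$, $\{X_i\geq2\}$, $\{X_i\geq3\}$ are $(0.9,0.5,0.3)$ for $i=1,3$ and $(0.7,0.6,0.1)$ for $i=2$. The forward prices $C_i(0)$ are $(1.7,1.4,1.7)$. The transforms $\mathcal{P}_1,\mathcal{P}_2,\mathcal{P}_1$ have $\Delta(0)=0.3$, $0.1$, and $0$, respectively. Hence $(\hat C_i(0))=(1.4,1.6,1.8)$ and
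$$
\uV_1=1.8,\qquad\uV_2=3.4,\qquad\uV_3=4.8 .
$$
With one right, the holder stops at date $1$ if $X_1\geq2$, otherwise at date $2$ if $X_2\geq1$, and otherwise at date $3$. She always receives at least
$$
(X_1-2)_++\big((X_2-1)_+-(X_2-2)_+\big)+(X_3\wedge1).
$$
This portfolio is worth $0.3+0.6+0.9=1.8$, which exceeds every forward price.
\end{exmp}

\section{Regularity of the lower bound}

We write $\uJ(v)$ for the bound (\ref{lower}) of the plain swing option with volume $v$. An infimum of smooth concave functions can have kinks, so Theorem \ref{thm:BD}, (i), does not imply that $\uJ(v)$ is differentiable. However, the argument of [BD], which adds or removes volume at the time when the holder runs out of choices, can be carried out for all strikes of a ladder simultaneously.

\begin{thm}\label{thm:smooth}
Suppose that $\bar F(\cdot,x)$ is continuous for almost every $x$ and that $\int_0^\infty\sup_t\bar F(t,x)dx<\infty$. Then $\uJ(v)$ is continuously differentiable on $(0,LT)$. For every optimal ladder $Y$ with volume $v$,
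$$
\uJ'(v)=\int_0^\infty\bar F(\bar\sigma(x),x)\,dx,\qquad\bar\sigma(x)=\inf\{t;\;Y(t,x)\notin(v-L(T-t),v)\}.
$$
\end{thm}

\begin{proof}
Let $0<\eta<v\wedge(LT-v)$. For a schedule $y$ with $y(T)=v$ define
$$
\sigma_U=\min\{t;\;y(t)=v\},\qquad\sigma_L=\min\{t;\;y(t)=v-L(T-t)\},
$$
and
\begin{align*}
y^+(t)&=\max\big\{y(t)+\eta\wedge(L(t-\sigma_U)_+),\;v+\eta-L(T-t)\big\},\\
y^-(t)&=\min\big\{y(t)-\eta\wedge(L(t-\sigma_L)_+),\;v-\eta\big\}.
\end{align*}
We have $\dot y=0$ after $\sigma_U$ and $\dot y=L$ after $\sigma_L$. Hence $y^\pm$ are schedules, and $y^\pm(T)=v\pm\eta$. If $y$ is increased pointwise, then $\sigma_U$ does not increase and $\sigma_L$ does not decrease. So the maps $y\mapsto y^\pm$ preserve the order. Applied to each $Y(\cdot,x)$, they produce ladders $Y^\pm$ with volumes $v\pm\eta$.

Each of the functions $y^+-y$ and $y-y^-$ is the maximum of two nondecreasing functions, and increases from $0$ to $\eta$. For fixed $t<\sigma_U\wedge\sigma_L$ both vanish when $\eta$ is small. For fixed $t>\sigma_U\wedge\sigma_L$ both equal $\eta$ when $\eta$ is small. Thus the probability measures $\pm\eta^{-1}d(y^\pm-y)$ converge weakly to the point mass at $\sigma_U\wedge\sigma_L$. By dominated convergence,
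$$
\lim_{\eta\downarrow0}\pm\frac{\Lambda(Y^\pm)-\Lambda(Y)}{\eta}=\int_0^\infty\bar F(\bar\sigma(x),x)\,dx=:\kappa .
$$
By Theorem \ref{thm:main}, (i), $\uJ$ is concave, because convex combinations of ladders are ladders for the combined volume. As $\uJ(v\pm\eta)\geq\Lambda(Y^\pm)$, its one-sided derivatives satisfy
$$
D^+\uJ(v)\geq\kappa\geq D^-\uJ(v)\geq D^+\uJ(v).
$$
So $\uJ$ is differentiable, and a differentiable concave function is continuously differentiable.
\end{proof}

\section{Duality}

We finally return to the martingale dual in Theorem \ref{thm:BD}, (ii). For a nonnegative RCLL supermartingale $M$ on an arbitrary filtered probability space, put
$$
\mathcal{D}(M)=L\int_0^T\!\!\int_0^\infty\big(\bar F(t,x)-P(M(t)>x)\big)_+\,dx\,dt+vE[M(0)] .
$$
This functional depends only on the marginals of $M$.

\begin{thm}\label{thm:dual}
Suppose (\ref{standing}) and consider the plain swing option. Then $\uJ$ is the infimum of $\mathcal{D}(M)$ over all nonnegative RCLL martingales, and the minimum over all nonnegative RCLL supermartingales. Moreover, the infimum in (\ref{lower}) is attained by a model in which, for every $t$, $X(t)$ is comonotone with the value $M(t)$ of a minimizing supermartingale.
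\end{thm}

\begin{proof}
\emph{Step 1: Every $M$ yields a model with $J(X)\leq\mathcal{D}(M)$.} Add an independent uniform variable $U$ to $\mathcal{F}_0$. Let $H_t$ be the distribution function of $M(t)$ and
$$
R(t)=(1-U)H_t(M(t)-)+UH_t(M(t)).
$$
This is the distributional transform, see \citet{Ru}: $R(t)$ is uniform, and $M(t)=H_t^{-1}(R(t))$ almost surely. With the convention $q(t,0)=q(t,1)=0$, the process $X(t)=q(t,R(t))$ is a model. The events $\{X(t)>x\}$ and $\{M(t)>x\}$ are nested up to null sets. Hence equality holds in the inequality
\begin{equation}\label{coupling}
\begin{split}
E[(X(t)-M(t))_+]&=\int_0^\infty P(M(t)\leq x<X(t))\,dx\\
&\geq\int_0^\infty\big(\bar F(t,x)-P(M(t)>x)\big)_+\,dx,
\end{split}
\end{equation}
which is valid for every coupling. Let $A$ be adapted with paths in $\Y$, and let $\tau_a=\inf\{t;\;A(t)\geq a\}$. By optional sampling,
$$
E\left[\int_0^TX\dot A\,dt\right]\leq E\left[\int_0^TL(X-M)_+\,dt\right]+\int_0^vE[M(\tau_a)]\,da\leq\mathcal{D}(M).
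$$
So $\uJ\leq J(X)\leq\mathcal{D}(M)$.

\emph{Step 2: Almost optimal martingales.} Consider the finite game of Section 4 with $m=n$ under the law $Q$. Its value $V_{n,n}$ does not change if the volume bounds are replaced by the single constraint $a_n\leq v$. Indeed, the rewards are nondecreasing, and passing from $a_i$ to $a_i\vee\alpha_i$ does not decrease any increment.

This is a finite-dimensional concave program, and $a=0$ satisfies the constraint strictly. So there is a Lagrange multiplier $Z=Z(S)\geq0$. With $M_i=E_Q[Z|S_1,\ldots,S_i]$ we get
\begin{align*}
V_{n,n}&=\max_uE_Q\Big[\sum_{i=1}^nh\,c_{i,S_i}(u_i)-Z\Big(h\sum_{i=1}^nu_i-v\Big)\Big]\\
&=\sum_{i=1}^nh\,E_Q[c^*_{i,S_i}(M_i)]+vE_Q[Z],
\end{align*}
where $u$ runs through the adapted $[0,L]$-valued sequences. Let $M^n(t)=M_i$ on the $i$th time interval and $M^n(T)=M_n$. This is a nonnegative RCLL martingale. Replacing $c_{i,S_i}$ by $\gamma(t,R_i)$ and using (\ref{coupling}), we obtain
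$$
\mathcal{D}(M^n)\leq E\left[\int_0^TL(X^{n,n}-M^n)_+\,dt\right]+vE[M^n(0)]\leq V_{n,n}+\epsilon_{n,n}.
$$
By (\ref{chain}) and Step 1, $\mathcal{D}(M^n)\to\uJ$.

\emph{Step 3: A minimizer.} The means $E[M^n(t)]=E[M^n(0)]$ are bounded, since $v>0$. The put prices $E[(x-M^n(t))_+]$ are nondecreasing in $t$ and bounded by $x_+$. By Helly's theorem we can pass to a subsequence along which the means converge and the put prices converge for all $t$ and all rational $x$. By tightness, the law of $M^n(t)$ then converges weakly, for every $t$, to a law $\nu_t$ on $[0,\infty)$. Its mean is at most $\lim_nE[M^n(0)]$, and its put prices are nondecreasing in $t$.

Theorem \ref{thm:kellerer} provides a supermartingale with marginals $\nu_t$. Let $M$ be its RCLL regularization by right limits. Then $M(t)$ has law $\nu_t$ for all but countably many $t$, and $E[M(0)]$ is at most the mean of $\nu_0$. Dominated convergence in the first term of $\mathcal{D}$ gives
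$$
\mathcal{D}(M)\leq\lim_n\mathcal{D}(M^n)=\uJ .
$$
By Step 1, $M$ is a minimizer and the associated model attains $\uJ$.
\end{proof}

\begin{rem}
(i) The worst-case model is progressively measurable and may depend on $v$. We do not claim that it is regular. Theorem \ref{thm:main}, (iii), only provides regular models which come arbitrarily close.\\[0.1cm]
(ii) Let $\mathcal{W}_1$ be the Wasserstein distance and $f(t)$ the mean of $\mu_t$. For a martingale $M$, the inner integral in $\mathcal{D}(M)$ equals $\frac12(\mathcal{W}_1(\mu_t,\mathrm{Law}\,M(t))+f(t)-E[M(0)])$. With $v=LT/2$, Theorem \ref{thm:dual} thus becomes
$$
\inf_M\int_0^T\mathcal{W}_1(\mu_t,\mathrm{Law}\,M(t))\,dt=\frac2L\,\uJ(LT/2)-\int_0^Tf(t)\,dt,
$$
where $M$ runs through the nonnegative RCLL martingales. So the last passage problem also gives the exact distance of $(\mu_t)$ from the families of marginals of nonnegative martingales.
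\end{rem}

\end{document}
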